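\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Polarization under Monopsonistic Lobbying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shum (2025) shows that two politicians who face monopsonistic benefactors, distributed uniformly on $[0,1]$, have a single pure-strategy equilibrium up to relabeling. It is $(\tfrac14,\tfrac34)$ for every cost that increases strictly with distance. This note gives a shorter proof. By a known identity from spatial price discrimination, both politicians minimize the same total cost. Once a suitable constant is subtracted from the cost function, that total can be minimized term by term. Existence and uniqueness then follow from the sign of an integrand, even if the cost is discontinuous.
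\end{abstract}

\begin{highlights}
\item Shum's lobbying game has the payoffs of a delivered-pricing duopoly.
\item Payoffs do not depend on where the zero of the cost scale is placed.
\item Moving that zero proves both existence and uniqueness of the pure equilibrium.
\item The proof uses no derivatives and no best-response correspondence.
\end{highlights}

\begin{keyword}
Polarization \sep Lobbying \sep Monopsony \sep Spatial price discrimination \sep Potential games
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{intro}

In the tradition of \citet{Hotelling1929} and \citet{Downs1957}, two competitors on a line are drawn to its center. \citet{Shum2025} shows that lobbying rents can keep them apart. In that model, uniformly distributed benefactors each pay two politicians the lowest common wage that both accept. For every strictly increasing cost of supporting a distant policy, the only pure-strategy equilibrium places the politicians at the quartiles.

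Shum's proof constructs the full best-response correspondence. It differentiates the payoff on each side of the opponent and obtains two candidate platforms. It then evaluates the payoff at both, ranks the two values by differentiating an auxiliary function, and solves for the fixed points.

The literature on spatial price discrimination offers a better starting point. A politician's rent equals her cost advantage over her rival, when she has one, and so does the margin of a firm competing in delivered prices \citep{Hoover1937}. \citet{LedererHurter1986} show that such a firm gains by relocating so as to lower the total cost of serving the market. In the language of \citet{MondererShapley1996}, the negative of that cost is a potential. The closest earlier statement of uniqueness that we know is by \citet{Eleftheriou2016}, for identical firms on a line with a general transportation cost.\footnote{We rely on their abstract for this statement and have not compared their proof with ours.}

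The Lederer--Hurter identity leaves two tasks. One must find the profile with the lowest total cost, and one must show that at every other profile a single player can lower it. The customary tools are first-order conditions and convexity. For instance, Jensen's inequality proves equal spacing optimal in related problems, by an argument going back to Fejes T\'oth \citep[see][]{Brauchart2009}.

This note settles both tasks with one normalization. Adding a constant to the cost function leaves the game unchanged, so the cost may be taken to vanish at any distance we like. With the right choice, each term of the total cost can be minimized on its own. The theorem is Shum's and the total-cost identity is Lederer and Hurter's. Our contribution is the short passage from the identity to the theorem. We rederive the identity in one line, so the proof relies on no cited result.

\section{Model}

We use the model of \citet{Shum2025}. Politicians $1$ and $2$ simultaneously select platforms $x_1,x_2\in[0,1]$. Supporting a policy $b\in[0,1]$ costs politician $i$ the amount $c(|x_i-b|)$, where $c:[0,1]\to\mathbb R$ is strictly increasing. Nothing else is assumed about $c$. Monotonicity ensures that all the integrals below exist.

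The benefactor at $b$ needs both politicians and pays them a common wage, the lowest that covers the cost of each:
\begin{equation}\label{eq:wage}
  w(b;x_1,x_2)=\max\{c(|x_1-b|),\,c(|x_2-b|)\}.
\end{equation}
Benefactors are uniform on $[0,1]$, so the payoff of politician $i$ against her rival $j$ is
\begin{equation}\label{eq:payoff}
  U_i(x_i,x_j)=\int_0^1\bigl[w(b;x_1,x_2)-c(|x_i-b|)\bigr]\,db.
\end{equation}
Throughout, we write $C(t)=\int_0^t c(s)\,ds$ for $t\in[0,1]$. This is the cost of serving an interval of length $t$ from one of its endpoints.

\section{Results}

\subsection{Benchmark}

The method is easiest to see in Shum's benchmark, where the wage does not respond to platforms. A politician at $x$ then minimizes her own cost, $C(x)+C(1-x)$. Subtracting a constant from $c$ does not affect her choice, so suppose that $c(\tfrac12)=0$. Then $C$ falls strictly until $\tfrac12$ and rises strictly afterwards. Each of the two terms is therefore smallest at $x=\tfrac12$, and only there.

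\subsection{Payoff Intuition}

Under monopsony, imagine that each benefactor is served by the nearer politician alone. A politician's rent is exactly the cost that her presence saves, so both politicians want the total cost of this arrangement to be low.

The two platforms and their midpoint divide the ideology space into four intervals, each served from an endpoint. If the cost vanishes at distance $m$, an interval is cheapest when its length is $m$: a shorter one omits points of negative cost, and a longer one includes points of positive cost. The quartiles give all four intervals the same length, which explains existence. The left politician can equalize the first three lengths on her own, and the right politician the last three, which explains uniqueness.

\subsection{Equilibrium}

An \emph{equilibrium} is a pair of platforms in which each $x_i$ maximizes $U_i(\cdot,x_j)$ over $[0,1]$. This is what \citet{Shum2025} calls a pure-strategy perfect Bayesian equilibrium.

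\begin{theorem}[\citealp{Shum2025}]\label{thm:1}
Let $c:[0,1]\to\mathbb R$ be strictly increasing. The equilibria of the game \eqref{eq:wage}--\eqref{eq:payoff} are exactly
\[
  (x_1,x_2)=(\tfrac14,\tfrac34)\quad\text{and}\quad(x_1,x_2)=(\tfrac34,\tfrac14).
\]
\end{theorem}

\ref{app:proof} contains the entire proof and does not depend on the two preceding subsections. Its only estimate is that the integral of a function that passes from negative to positive is smallest where the sign changes. This is the familiar supporting-line idea behind Jensen's inequality. The normalization makes the line horizontal, so neither convexity nor the equality case of Jensen's inequality has to be established.

One bound covers all deviations from the quartiles, including those that jump over the rival. This removes the comparison of two candidate best responses. Coincident platforms, platforms at $0$ or $1$, and jumps in $c$ need no separate treatment.

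\section{Discussion}

The proof shows why the curvature of $c$ plays no part in the result. It only asks whether the cost at one distance is above or below the cost at another, and all strictly increasing functions give the same answer. The uniform distribution of benefactors does play a part, since it makes the cost of an interval depend on its length alone. We make no claim about other distributions or about mixed strategies.

\appendix
\section{Proof of Theorem \ref{thm:1}.}
\label{app:proof}

\begin{proof}
Since $\max\{\alpha,\beta\}-\alpha=\beta-\min\{\alpha,\beta\}$, we have
\[
  U_i(x_i,x_j)=\int_0^1 c(|x_j-b|)\,db-S(x_1,x_2),
\]
where
\[
  S(x_1,x_2)=\int_0^1 c\bigl(\min\{|x_1-b|,|x_2-b|\}\bigr)\,db.
\]
The first integral does not involve $x_i$, so each politician chooses her platform to minimize the symmetric function $S$. For $x_1\le x_2$, cutting $[0,1]$ at the two platforms and at their midpoint gives
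\begin{equation}\label{eq:S}
  S(x_1,x_2)=C(x_1)+2\,C\!\left(\frac{x_2-x_1}{2}\right)+C(1-x_2).
\end{equation}

Adding a constant to $c$ changes no payoff in \eqref{eq:payoff}. For any chosen $m\in[0,1]$ we may thus \emph{normalize at $m$}, that is, assume $c(m)=0$. Then $c$ is negative below $m$ and positive above it, so
\begin{equation}\label{eq:min}
  C(t)>C(m)\qquad\text{for all } t\in[0,1]\text{ with } t\ne m.
\end{equation}

\emph{Existence.} Normalize at $m=\tfrac14$. By \eqref{eq:S} and \eqref{eq:min}, every profile has $S\ge4C(\tfrac14)=S(\tfrac14,\tfrac34)$. No deviation from the quartiles can lower $S$, so they form an equilibrium, in either order.

\emph{Uniqueness.} Take an equilibrium, labeled so that $x_1\le x_2$, and normalize at $m=x_2/3$. If politician $1$ moves to $m$, then \eqref{eq:S} becomes $3C(m)+C(1-x_2)$. By \eqref{eq:min}, this is a strict decrease unless $x_1=m$. Next normalize at $m=(1-x_1)/3$ instead. If politician $2$ moves to $1-m$, then \eqref{eq:S} becomes $C(x_1)+3C(m)$, a strict decrease unless $1-x_2=m$. Hence
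\[
  x_1=\frac{x_2}{3},\qquad 1-x_2=\frac{1-x_1}{3},
\]
and so $(x_1,x_2)=(\tfrac14,\tfrac34)$.
\end{proof}

\end{document}
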